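# Variance-aware Reward Modeling with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware reward models usually assume that annotator noise is Gaussian. Anchor labels at two thresholds cannot check this assumption: many noise laws fit them exactly, each with its own rewards and variances. We show that pairwise comparisons can replace it. We study utilities $r+s\epsilon$, where the noise law is unknown and may be skewed, heavy-tailed, prompt-dependent and correlated through a latent annotator type. Suppose that $r$ and $s$ are continuously differentiable in the response, with linearly independent gradients on a dense set. Then, for each prompt, comparisons alone determine $s$ up to a factor and a suitably centered $r$ up to an affine map. For noise with full support, two anchors further determine the quantile rewards at the levels that the anchors cover. On compact classes of such models with regular noise, the inverse problem is Lipschitz stable in $L_2$. For $\alpha$-smooth classes in dimension $d$, we obtain the rate $n^{-\alpha/(2\alpha+d)}$ for relative scale from $n$ comparisons, and for quantile rewards from $n$ comparisons and $n$ anchor observations. Neither rate can be improved even when the noise is known to be Gaussian.

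## 1 Introduction

Reinforcement learning from human feedback optimizes a language model against a reward learned from comparisons. When annotators disagree, a single number per response hides the difference between an uncontroversial answer and a divisive one. Variance-aware reward models therefore give each response both a location $r$ and a scale $s$ (Siththaranjan et al., 2024). The usual version is the independent Gaussian model of Thurstone (1927).

Fang et al. (2026) identify this model with two *anchors*, which record whether the utility of a response exceeds thresholds $\tau_1<\tau_2$. They prove a nonparametric convergence rate, and they use the fitted quantiles $r+s\Phi^{-1}(\kappa)$ to select responses. Their identification inverts the Gaussian distribution function, and all the curvature in their analysis comes from the anchors.

This leaves open whether the learned variance reflects the annotators or the assumed noise law. Inverting another distribution function fits the anchors equally well, and can reverse which of two responses is more divisive. Comparisons may seem unable to help. With unknown and dependent noise, they pass two unknown functions through an unknown link with two arguments.

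We show that comparisons do resolve the question when location and scale vary separately across responses. Our contributions are: (1) identification of $(r,s)$ from comparisons alone, up to unavoidable changes of units, under one integrability condition on the noise; (2) identification of the covered quantile rewards once two anchors are added, for noise with full support; (3) a global Lipschitz stability inequality on compact regular classes, which yields the minimax rate of the known-Gaussian problem. The separate-variation condition, which Fang et al. do not need, cannot simply be dropped when the noise is unknown.

**Related work.** Three lines of work are closest.

***(i) Heteroscedastic preferences.*** Besides the Gaussian models above, Khorasani et al. (2026) use Gumbel noise with a prompt-level scale. Zhang et al. (2026) prove local identifiability for restricted heteroscedastic logit families. These works fix the link. Cherapanamjeri et al. (2025) show that pairs do not identify a probit model with arbitrary covariance. We allow an unknown dependence structure, but require it to be common to all pairs of responses to a prompt.

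***(ii) Unknown links.*** When choice probabilities depend only on reward differences, uniqueness of the reward up to an affine map goes back to Debreu (1958). Yellott (1977) showed that pairs do not determine the noise law in that setting. Kallus (2025) develops policy learning with an unknown link of this kind. The rate for his orthogonalized learner assumes a margin inequality, whose counterpart for our model is proved in Theorem 3. These models have no response-dependent scale.

***(iii) Ordinal measurement.*** Bond and Lang (2019) show how strongly conclusions from coarse ratings depend on distributional assumptions, and Proposition 1 is in their spirit. Levine (1972) studies the uniqueness of location–scale representations of a family of observed curves. Here those curves are latent. Differentiating choice probabilities at identical stimuli is a Fechnerian idea (see Dzhafarov and Colonius, 1999). Our stability proof follows the compactness scheme familiar from Korn's inequality, and uses compact integral operators as Breiman and Friedman (1985) do for additive models.

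## 2 Preliminaries

Prompts lie in $\mathcal X=[0,1]^{d-m}$ and responses in $\mathcal Y=[0,1]^m$, where $2\le m\le d$. Until Section 4 we fix a prompt and omit it from the notation. Every object below, including the noise law, may depend on it.

**Location–scale reward model.** An annotator of random type $\omega$ assigns to responses $y_1,y_2$ the utilities
$$U_j=r(y_j)+s(y_j)\epsilon_j ,$$
where $r,s\in C^1(\mathcal Y)$ and $s>0$. Given $\omega$, the errors are i.i.d. with density $f_\omega$. Neither these densities nor the law of $\omega$ depends on the responses. Both are unknown, subject only to
$$\mathbb E_\omega\int(1+|t|)f_\omega(t)^2\,dt<\infty .\tag{1}$$
We call this a *model* $M$ and write $g=(r,s)$. By de Finetti's theorem, the conditionally i.i.d. form holds whenever an annotator's errors extend to an infinite exchangeable sequence. Condition (1) allows Gaussian, Gumbel, uniform and Cauchy noise, as well as Gaussian noise with any correlation in $[0,1)$.

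**Observables.** Let $H(a,b)=\mathbb P(\epsilon_1>a+b\epsilon_2)$ for $b>0$, and let $F$ be the distribution function of $\epsilon_1$. Annotator types are never observed. The preference and anchor probabilities are
$$p(y,y')=H\!\left(\frac{r(y')-r(y)}{s(y)},\frac{s(y')}{s(y)}\right),\qquad q_k(y)=1-F\!\left(\frac{\tau_k-r(y)}{s(y)}\right),\quad k=1,2.\tag{2}$$

**Normalization.** Replacing $(r,s,\epsilon)$ by $(r+\mu s,\ \sigma s,\ (\epsilon-\mu)/\sigma)$ leaves the utilities unchanged. We call a model *normalized* if
$$\mathbb E\int f_\omega^2=1,\qquad \mathbb E\int tf_\omega^2=0 .$$
Every model is normalized by the choice $\sigma=1/\mathbb E\int f_\omega^2$ and $\mu=\sigma\,\mathbb E\int tf_\omega^2$. The noise is *symmetric* if $(\epsilon_1,\epsilon_2)$ and its negative have the same law. In that case $r$ is a median of the utility, and is its mean when the mean exists.

**Targets.** The relative log-scale, standardized reward and quantile reward are
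$$v=\log s-\int_{\mathcal Y}\log s,\qquad r^{\rm std}=\frac{r-\int_{\mathcal Y} r}{\|r-\int_{\mathcal Y} r\|},\qquad Q(y,\kappa)=r(y)+s(y)F^{-1}(\kappa).$$
Normalization changes neither $v$ nor $Q$. Unmarked norms are Lebesgue $L_2$ norms.

**Richness.** A model is *rich* if $\nabla r$ and $\nabla s$ are linearly independent on a dense subset of $\mathcal Y$. For real-analytic $r$ and $s$, independence at one point suffices.

## 3 Identifiability

We begin with two obstructions.

**Proposition 1 (Non-identifiability under unknown noise).**

*(i) Anchors alone.* Suppose that $F$ has a positive continuous density. For every $\tilde F$ with a positive continuous density satisfying (1), some model with i.i.d. noise $\tilde F$ has the same $q_1,q_2$. If the intervals $[1-q_1(y),1-q_2(y)]$ and $[1-q_1(y'),1-q_2(y')]$ are not nested, then $\tilde s(y)/\tilde s(y')$ takes every positive value as $\tilde F$ varies.

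*(ii) Constant scale.* Suppose that $s\equiv1$ and the noise is i.i.d. standard Gaussian. For every $\theta\ne0$, some model with $\tilde s\propto e^{\theta r}$ has the same $p,q_1,q_2$.

Thus comparisons are needed, and so is some condition on how the scale varies. Richness is enough.

**Theorem 1 (Identifiability from comparisons).** Let $M$ be a rich model and $\tilde M$ any model with $\tilde p=p$. Then there are constants $c_0,c_2\in\mathbb R$ and $c_1,c_3>0$ such that
$$\tilde r=c_0+c_1r+c_2s,\qquad \tilde s=c_3s .\tag{3}$$
If both models are normalized, then $c_2=0$ and $c_3=c_1$. If both noises are symmetric, then $c_2=0$. Conversely, every pair of the form (3) belongs to a model with $\tilde p=p$.

Comparisons therefore determine every ratio $s(y)/s(y')$. Under symmetric noise they also determine the reward up to a positive affine map. For normalized rich models, the only remaining ambiguities are translation and joint scaling, which Fang et al. exhibit when the noise is known to be Gaussian.

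The proof has two parts. Comparisons between nearby responses reveal the differential form $dr/s$, whatever the normalized noise law. This leaves only the transformations $(r,s)\mapsto(h(r),h'(r)s)$. If $h$ is not affine, the link has an extra symmetry, which forces it locally to be a function of $(r'-r)/\sqrt{ss'}$ alone. Such links really are unidentified, since for $r>0$ they are invariant under $(r,s)\mapsto(-1/r,s/r^2)$. A strict Cauchy–Schwarz inequality shows that no noise law satisfying (1) produces one.

**Corollary 1 (Whole utility distributions).** In Theorem 1, suppose also that $H$ and $\tilde H$ are real analytic, as they are for finite Gaussian mixtures. Then $\tilde U(y)$ has the law of $c_0+c_1U(y)$ for every $y$.

Without analyticity, anchors supply both the units and the relevant part of $F$. Let $\Lambda(M)$, the set of *covered levels*, be the union of the interiors of the ranges of $1-q_1$ and $1-q_2$.

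**Theorem 2 (Identifiability with two anchors).** Let $M$ be rich, with $F$ strictly increasing. Let $\tilde M$ be any model with the same $p,q_1,q_2$. Then $\tilde Q=Q$ on $\mathcal Y\times\Lambda(M)$. If both models are normalized, then $\tilde r=r$ and $\tilde s=s$.

## 4 Methodology

**Data.** The truth is now a family $(M^*_x)_{x\in\mathcal X}$ in a known class $\mathcal F$ of smoothness $\alpha$, specified in Section 5. We observe $n_{\rm pref}$ tuples $(x_i,y_{i,1},y_{i,2},\bar C_i)$, where the soft label $\bar C_i\in[0,1]$ has conditional mean $p^*$. We may also observe $n_{\rm anc}$ tuples $(x_j,y_j,A_{j,1},A_{j,2})$, where $A_{j,k}=\mathbf 1\{U_j\ge\tau_k\}$ for a fresh draw $U_j$ of the utility.

**Joint training objective.** We fit the reward, the scale and the noise law together, using the Brier loss
$$\mathcal L=\frac1{n_{\rm pref}}\sum_i\bigl(\bar C_i-p(x_i,y_{i,1},y_{i,2})\bigr)^2+\frac1{n_{\rm anc}}\sum_{j,k}\bigl(A_{j,k}-q_k(x_j,y_j)\bigr)^2 .$$
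The *joint estimator* uses both terms and sets $n=\min\{n_{\rm pref},n_{\rm anc}\}$. The *comparison estimator* omits the second term and sets $n=n_{\rm pref}$.

**Sieve.** Each estimator minimizes its loss over a smallest $\varepsilon_n$-net of $\mathcal F$, where $\varepsilon_n=n^{-\alpha/(2\alpha+d)}$. The net is contained in $\mathcal F$, and distance is the supremum distance between triples $(p,q_1,q_2)$. Estimation over a net is classical (Le Cam, 1973).

## 5 Theory

**Assumption 1 (Data generation).** The two samples are independent, and each is i.i.d. The covariates $(x,y_1,y_2)$ and $(x,y)$ have fixed densities on their cubes, bounded above and away from zero.

**Assumption 2 (Compactness and regularity).** Every $M_x$ belongs to a set $\mathcal C$ of rich models with $H\in C^2$, $F\in C^1$ and $F'>0$. The set $\mathcal C$ is sequentially compact for convergence of $g$ in $C^1(\mathcal Y)$ and of $(H,F)$ in $C^1$ on compact sets. For statements about $Q$, we fix a nondegenerate compact interval $\Lambda$ contained in $\Lambda(M)$ for all $M\in\mathcal C$, and norms of $Q$ integrate over $\kappa\in\Lambda$.

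**Assumption 3 (Smoothness).** Fix $\alpha>1$ and $L$. The class $\mathcal F$ consists of the families in $\mathcal C$ for which $r$, $\log s$, $(x,a,b)\mapsto H_x(a,b)$ and $(x,t)\mapsto F_x(t)$ have Hölder $C^\alpha$ norm at most $L$. The last two norms are taken on fixed compact boxes containing all arguments that occur in (2).

Remark 1 in Appendix A gives an explicit infinite-dimensional $\mathcal C$. The pairs in (3) lie in the four-dimensional space
$$\mathcal N(g)=\operatorname{span}\{1,r,s\}\times\operatorname{span}\{s\}\subset L_2(\mathcal Y;\mathbb R^2).$$

**Theorem 3 (Global Lipschitz stability).** Under Assumption 2, there is a constant $C$ such that, for all $M,\tilde M\in\mathcal C$:

(i) $\operatorname{dist}(\tilde g,\mathcal N(g))+\|\tilde v-v\|\le C\|\tilde p-p\|$;

(ii) $\|\tilde r^{\rm std}-r^{\rm std}\|\le C\|\tilde p-p\|$, if both noises are symmetric;

(iii) $\|\tilde Q-Q\|\le C\bigl(\|\tilde p-p\|+\|\tilde q_1-q_1\|+\|\tilde q_2-q_2\|\bigr)$.

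The proof of Theorem 1 differentiates $p$ on a set of measure zero, which might suggest that recovery is ill-posed. Theorem 3 shows that no derivatives are lost. The population loss has quadratic curvature in the targets even after minimization over the noise law.

**Theorem 4 (Minimax rate).** Under Assumptions 1–3, there is a constant $C$ such that the following hold for every truth in $\mathcal F$ and every $t\ge1$.

(i) With probability at least $1-4e^{-t}$, the comparison estimator satisfies
$$\|\hat v-v^*\|\le C\Bigl(n_{\rm pref}^{-\alpha/(2\alpha+d)}+\sqrt{t/n_{\rm pref}}\Bigr).$$
If all noises in $\mathcal C$ are symmetric, the same bound holds for the standardized reward.

(ii) With probability at least $1-4e^{-t}$, the joint estimator satisfies
$$\|\hat Q-Q^*\|\le C\Bigl(n^{-\alpha/(2\alpha+d)}+\sqrt{t/n}\Bigr),\qquad n=\min\{n_{\rm pref},n_{\rm anc}\}.$$

Conversely, suppose that preference labels are binary. Suppose also that, for some $r_0,s_0$ and $\delta>0$, the class $\mathcal F$ contains every family with independent standard Gaussian noise, $r=r_0$ and $\|\log s-\log s_0\|_{C^\alpha}\le\delta$. Then, for some $c>0$, every estimator of $v$ or of $Q$ has worst-case expected error at least $c\,(n_{\rm pref}+n_{\rm anc})^{-\alpha/(2\alpha+d)}$ over this Gaussian subclass.

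Part (i) is therefore minimax optimal when there are no anchors, and part (ii) is minimax optimal when the two sample sizes are comparable. The exponent is the one that Fang et al. obtain with known Gaussian noise, although here each prompt may have its own unknown noise law. Auxiliary results are stated in Appendix A, and all proofs are in Appendix B.

## 6 Conclusion

For rich location–scale reward models, relative disagreement can be recovered from anonymous comparisons without knowing the noise law. Two anchors then put the covered quantile rewards on a common scale across prompts. On the smooth compact classes above, not knowing the noise costs at most a constant factor.

The analysis requires a continuous response space, a common noise shape within each prompt, and anchors drawn from the same utility distribution as the comparisons. The stability constant is not explicit, and we do not claim that the estimator is computationally efficient. Identifiability when $s$ is a nonlinear function of $r$ remains open.

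## Appendix A. Auxiliary results

Identify $u=(r,s)\in\mathbb A:=\mathbb R\times(0,\infty)$ with the map $t\mapsto r+st$. Under composition, $\mathbb A$ is a group with identity $e=(0,1)$, and
$$u^{-1}u'=\bigl((r'-r)/s,\ s'/s\bigr).$$
Put $K(u,u')=H(u^{-1}u')$. Then $p(y,y')=K(g(y),g(y'))$, and $K(\gamma u,\gamma u')=K(u,u')$ for all $\gamma\in\mathbb A$.

Let $K_1,K_2$ be the gradients of $K$ in $u,u'$. For a vector field $\Xi$ and a function $X$ of one variable, define
$$D\Xi(u,u')=K_1(u,u')\cdot\Xi(u)+K_2(u,u')\cdot\Xi(u'),\qquad \hat X(r,s)=\bigl(X(r),X'(r)s\bigr).$$
For a rich model, let $R$ be the dense open set of interior points of $\mathcal Y$ where $dg$ has rank two. The sets $\Omega=g(R)$ and $W=\Omega^{-1}\Omega$ are open.

**Lemma 1 (Regularity of the link).** In every model, $H\in C^1(\mathbb A)$ and
$$H_a=-\mathbb E\int f_\omega(a+bt)f_\omega(t)\,dt,\qquad H_b=-\mathbb E\int t\,f_\omega(a+bt)f_\omega(t)\,dt .\tag{A.1}$$
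In particular, a model is normalized exactly when $\nabla H(e)=(-1,0)$. Moreover,
$$\sqrt b\,|H_a(0,b)|<|H_a(0,1)|\qquad\text{for all }b\ne1.\tag{A.2}$$

**Lemma 2 (No further symmetry).** Let $I_1\times I_2\subset\mathbb A$ be an open rectangle and let $X\in C^1(I_1)$. If $D\hat X=0$ on $(I_1\times I_2)^2$, then $X$ is affine.

**Lemma 3 (Linearized identifiability).** Let $M$ be rich and normalized, with $H\in C^2$. Let $\Xi$ be a $C^1$ vector field on a neighborhood of $g(\mathcal Y)$. Suppose that $D\Xi(u,u')=-\zeta(u^{-1}u')$ almost everywhere on $\Omega^2$ for some measurable $\zeta$. Then $\Xi\circ g\in\mathcal N(g)$.

**Lemma 4 (Change of variables).** Let $g_n\to g$ in $C^1(\mathcal Y)$, with $g$ rich, and let $\varphi\in C_c(R)$.

(i) For large $n$, the images of $\varphi\,dy$ under $g_n$ and $g$ have continuous densities $\rho_n$ and $\rho$, supported in a common compact subset of $\Omega$, and $\rho_n\to\rho$ uniformly. If $\varphi\ge0$, then $\rho>0$ on $g(\{\varphi>0\})$.

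(ii) Let $Y,Y'$ be independent and uniform on $\mathcal Y$. Every point of $W$ has a neighborhood on which, for large $n$, the law of $g_n(Y)^{-1}g_n(Y')$ dominates a fixed positive multiple of Lebesgue measure.

**Remark 1 (An explicit class).** Fix $\alpha>1$, a constant $L$, positive numbers $\delta_j$ and a positive continuous function $f_0$. Let $\mathcal C$ contain all models such that:

- $r$ and $\log s$ have $C^\alpha$ norm at most $L$;
- every closed dyadic cube of side $2^{-j}$ contains a point where $|dr\wedge ds|\ge\delta_j$;
- every $f_\omega$ is Lipschitz, with $f_\omega\ge f_0$ and $f_\omega+|f'_\omega|\le L/(1+t^2)$ almost everywhere.

The mixing law is arbitrary. The admissible $g$ and the admissible densities form compact sets by Arzelà–Ascoli, so the mixing laws form a weakly compact set. By (A.1) and domination, $(H,F)$ depends continuously on the mixing law in $C^1_{\rm loc}$. The proof of Lemma 1, repeated with weight $1+t^2$, gives $H\in C^2$.

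To cover $\Lambda$, add the closed condition that the range of $1-q_1$ contains a fixed neighborhood of $\Lambda$. For large $L$ and small $\delta_j,f_0$, the hypothesis of the lower bound in Theorem 4 holds with suitable affine functions $r_0$ and $\log s_0$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(i) Put $\tilde t_k=\tilde F^{-1}(1-q_k)$, $\tilde s=(\tau_2-\tau_1)/(\tilde t_2-\tilde t_1)$ and $\tilde r=\tau_1-\tilde s\tilde t_1$. This model reproduces $q_1,q_2$, and
$$\frac{\tau_2-\tau_1}{\tilde s(y)}=\int_{1-q_1(y)}^{1-q_2(y)}(\tilde F^{-1})'(\kappa)\,d\kappa .$$
Take $(\tilde F^{-1})'$ to be $(\Phi^{-1})'$ plus a nonnegative multiple of a smooth bump supported in one interval and outside the other. The tails remain Gaussian, so (1) holds. As the multiple grows, $\tilde s(y)/\tilde s(y')$ moves continuously from its Gaussian value to $0$ or to $\infty$, according to the interval chosen.

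(ii) Let $T(t)=c_0+c_1e^{\theta t}$ be the increasing map of this form that fixes $\tau_1$ and $\tau_2$. Applying $T$ to the utilities changes no label, and
$$T(r+\epsilon)=T(r)+T'(r)\,\frac{e^{\theta\epsilon}-1}{\theta}.$$
The new noise has a bounded density and a finite mean, so it satisfies (1). ∎

### B.2 Proof of Lemma 1

On $L_2((1+|t|)dt)$, the operators $f\mapsto f(a+b\,\cdot)$ are bounded locally uniformly in $(a,b)$. They are strongly continuous in $(a,b)$, because compactly supported continuous functions are dense. By Cauchy–Schwarz, (1) and dominated convergence, the right sides of (A.1) converge absolutely and are continuous. By Fubini's theorem, their integrals in $a$ and in $b$ are the corresponding increments of $H$. This proves (A.1).

The functions $f_\omega(t)$ and $\sqrt b\,f_\omega(bt)$ both have squared norm $|H_a(0,1)|$ in $L_2(\mathbb P(d\omega)\,dt)$. Their inner product is $\sqrt b\,|H_a(0,b)|$. Equality in Cauchy–Schwarz would make them equal almost everywhere, and integrating would give $1=b^{-1/2}$. This proves (A.2). ∎

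### B.3 Proof of Lemma 2

Write $K=J(z,\ell)$, where $z=(r'-r)/\sqrt{ss'}$, $\ell=\log(s'/s)$ and $J(z,\ell)=H(ze^{\ell/2},e^\ell)$. For $r\ne r'$, the chain rule gives
$$D\hat X=zJ_z\,A+J_\ell\,B,\tag{B.1}$$
where
$$A=\frac{X(r')-X(r)}{r'-r}-\frac{X'(r)+X'(r')}2,\qquad B=X'(r')-X'(r).$$
The equation $D\hat X=0$ is linear in $X$ and invariant under translation. Mollifications of $X$ therefore satisfy it on slightly smaller rectangles. Since a limit of affine functions is affine, we may assume that $X$ is smooth.

Suppose that $X''(r_0)\ne0$. Since $J_z(0,0)\ne0$, we can shrink the rectangle around a point $(r_0,s_0)$ so that $X''$ and $J_z$ do not vanish. For $r<r'$ we then have $B\ne0$ and
$$\frac AB(r,r')=-\frac{J_\ell}{zJ_z}(z,\ell).$$
Replacing $(u,u')$ by $(\gamma u,\gamma u')$, with $\gamma$ near $e$, leaves $(z,\ell)$ fixed and moves $(r,r')$ through a full neighborhood. Thus $A/B$ is locally constant, and hence constant, on the triangle $r<r'$.

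As $r'\downarrow r$, we have $A=O((r'-r)^2)$ and $B\sim X''(r)(r'-r)$. The constant is therefore zero, and $J_\ell=0$ on a set $\{0<z<z_0,\ |\ell|<\ell_0\}$. On this set $J_z(z,\ell)=J_z(z,0)$. Letting $z\downarrow0$ shows that $J_z(0,\ell)=e^{\ell/2}H_a(0,e^\ell)$ is constant near $\ell=0$. This contradicts (A.2). ∎

### B.4 Proofs of Theorem 1 and Corollary 1

Normalize both models.

**Step 1: Differentiate at the diagonal.** By (2) and Lemma 1, the differential of $p(y,y')$ in $y'$ at $y'=y$ is $-dr/s$. Hence
$$d\tilde r=(\tilde s/s)\,dr .\tag{B.2}$$
Near a point of $R$, complete $(r,s)$ to $C^1$ coordinates ranging over a box. By (B.2), on this box
$$\tilde r=h(r),\qquad \tilde s=h'(r)s .$$
Since $\tilde s/s$ is positive and $C^1$, we have $h\in C^2$ and $h'>0$. With $T(r,s)=(h(r),h'(r)s)$, it follows that $K(u,u')=\tilde K(Tu,Tu')$ for all $u,u'$ in a rectangle.

**Step 2: Show that $h$ is affine.** Invariance of $\tilde K$ under translations and dilations means that $\tilde D\hat Z=0$ for $Z(t)=1$ and for $Z(t)=t$. For $X=(Z\circ h)/h'$,
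$$dT\cdot\hat X=\bigl(h'X,\ (h'X)'s\bigr)=\hat Z\circ T ,$$
so $D\hat X=0$. By Lemma 2, both $X_1=1/h'$ and $X_2=h/h'$ are affine. Since $h=X_2/X_1$,
$$\frac1{X_1}=h'=\frac{X_2'X_1-X_2X_1'}{X_1^2}.$$
The numerator is constant, so $X_1$ is constant.

**Step 3: Pass to all responses.** The differential of $\tilde s/s$ vanishes on the dense set $R$, and hence everywhere. So $\tilde s=c_1s$, and (B.2) gives $\tilde r=c_0+c_1r$. Undoing the normalizations gives (3).

For symmetric noise, $H(-a,b)=1-H(a,b)$. Thus $H(0,b)=1/2$ and $H_b(e)=0$, so the normalizing shift $\mu$ is zero. If both noises are symmetric, this gives $c_2=0$. For the converse, take $\tilde\epsilon=(c_1\epsilon-c_2)/c_3$, so that $\tilde U=c_0+c_1U$. This proves Theorem 1.

For Corollary 1, the normalized links agree on the open set $W$. By analyticity they agree on $\mathbb A$. Since $F(a)=1-\lim_{b\downarrow0}H(a,b)$, the normalized marginal noise laws agree. ∎

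### B.5 Proof of Theorem 2

Normalize both models. By Theorem 1, $\tilde g=\gamma g$ for some $\gamma\in\mathbb A$. Put $t_k=(\tau_k-r)/s$ and $\eta_k=\gamma^{-1}\tau_k-\tau_k$. Equality of the anchor probabilities reads
$$\tilde F(t_k+\eta_k/s)=F(t_k).$$
The values of $(t_k,s)$ fill an open rectangle. If $\eta_k\ne0$, two points of this rectangle have the same $t_k+\eta_k/s$ and different $t_k$. This contradicts the strict monotonicity of $F$.

Thus $\gamma$ fixes both thresholds, so $\gamma=e$. It follows that $\tilde F=F$ on the ranges of $t_1$ and $t_2$, and hence $\tilde F^{-1}=F^{-1}$ on $\Lambda(M)$. ∎

### B.6 Proof of Lemma 3

By Fubini's theorem and continuity, $D\Xi(u,uw)$ does not depend on $u$ as long as $u,uw\in\Omega$. We may therefore take $\zeta\in C^1(W)$, with equality everywhere. Writing $u^{-1}u'=(a,b)$, we have
$$D\Xi=H_a\,\frac{\Xi_1(u')-\Xi_1(u)-a\,\Xi_2(u)}s+H_b\,b\left(\frac{\Xi_2(u')}{s'}-\frac{\Xi_2(u)}s\right).\tag{B.3}$$
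Differentiating $D\Xi=-\zeta$ in $u'$ at $u'=u$ gives, on $\Omega$,
$$d\Xi_1-(\Xi_2/s)\,dr=\zeta_a(e)\,dr+\zeta_b(e)\,ds .$$
Subtract the field $(\zeta_a(e)r+\zeta_b(e)s,\,0)$ from $\Xi$. By (B.3), its image under $D$ is a function of $(a,b)$, so neither the hypothesis nor the conclusion changes. We may thus assume that
$$d\Xi_1=(\Xi_2/s)\,dr .\tag{B.4}$$

On every open rectangle in $\Omega$, (B.4) gives $\Xi=\hat X$ with $X\in C^2$. For $\gamma=(c_0,c_1)$ near $e$, put $X_\gamma(r)=X(c_0+c_1r)/c_1$. By (B.1) and the hypothesis,
$$D\hat X_\gamma(u,u')=D\hat X(\gamma u,\gamma u')=D\hat X(u,u').$$
Differentiating in $c_0$ and $c_1$ at $\gamma=e$ shows that $X'$ and $rX'-X$ both satisfy the hypothesis of Lemma 2. Their derivatives $X''$ and $rX''$ are therefore both constant, so $X''=0$.

Hence $\Xi_2/s$ is locally constant on $\Omega$. The $C^1$ function $(\Xi_2\circ g)/s$ has zero differential on $R$, so it equals a constant $c$ on $\mathcal Y$. By (B.4), $\Xi_1\circ g-cr$ is also constant. ∎

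### B.7 Proof of Lemma 4

(i) Near a point of $R$, choose $m-2$ coordinates $\nu$ so that $\Psi=(g,\nu)$ has invertible differential. On a sufficiently small ball, $\Psi$ is a diffeomorphism onto its image, and so is $\Psi_n=(g_n,\nu)$ for large $n$. By a partition of unity, we may assume that $\varphi$ has compact support in this ball. Then
$$\rho_n(u)=\int\frac{\varphi}{|\det d\Psi_n|}\bigl(\Psi_n^{-1}(u,\nu)\bigr)\,d\nu .$$
The integrands, extended by zero, are continuous and converge uniformly. The assertions follow.

(ii) For $w_0=u_1^{-1}u_2$ with $u_1,u_2\in\Omega$, choose $0\le\varphi\le1$ with $\rho(u_1),\rho(u_2)>0$. The substitution $u'=uw$ has $du'=s^2dw$. The law in question therefore dominates the measure with density $\int\rho_n(u)\rho_n(uw)s^2\,du$. For large $n$, this density is uniformly positive near $w_0$. ∎

### B.8 Proof of Theorem 3

Normalization is continuous on $\mathcal C$. It leaves $\mathcal N(g)$ unchanged and changes $\operatorname{dist}(\tilde g,\mathcal N(g))$ by a factor bounded above and below. The other quantities in the theorem are unchanged. We therefore assume that all models are normalized.

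**Step 1: Reduce to convergent sequences.** If one of the inequalities fails, there are sequences $M_n,\tilde M_n$ along which the left side is positive and the right side is of smaller order. The left sides are bounded on $\mathcal C$, so $\|\tilde p_n-p_n\|\to0$. Pass to subsequences with $M_n\to M_\infty$ and $\tilde M_n\to M$. The limits have the same preference probabilities, so Theorem 1 gives $g=\gamma g_\infty$ for some $\gamma\in\mathbb A$.

Let $\bar g_n$ be the orthogonal projection of $\tilde g_n$ onto $\mathcal N(g_n)$. Since $1,r_\infty,s_\infty$ are linearly independent, the coefficients of this projection converge. For large $n$ we can thus write
$$\bar g_n=\gamma_n\,g_n\,\beta_n,\qquad \gamma_n\to\gamma,\quad\beta_n\to e .\tag{B.5}$$
In particular, $\bar g_n\to g$ in $C^1$ and $\mathcal N(\bar g_n)=\mathcal N(g_n)$. Also $p_n=\bar H_n(w_n)$, where
$$w_n(y,y')=\bar g_n(y)^{-1}\bar g_n(y'),\qquad \bar H_n(w)=H_n(\beta_nw\beta_n^{-1}).$$

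Steps 2–5 prove the distance bound in (i). Suppose, for a contradiction, that $\|\tilde p_n-p_n\|=o(d_n)$, where $d_n=\|\tilde g_n-\bar g_n\|>0$. The objects $K,R,\Omega,W$ refer to the limit $M$.

**Step 2: Linearize.** Put $\xi_n=(\tilde g_n-\bar g_n)/d_n$ and $\zeta_n=(\tilde H_n-\bar H_n)/d_n$. Then
$$\tilde p_n-p_n=\tilde K_n(\tilde g_n(y),\tilde g_n(y'))-\tilde K_n(\bar g_n(y),\bar g_n(y'))+d_n\zeta_n(w_n).$$
Both $\tilde g_n$ and $\bar g_n$ tend uniformly to $g$, and $\nabla\tilde K_n\to\nabla K$ locally uniformly. The mean value theorem gives
$$K_1\cdot\xi_n(y)+K_2\cdot\xi_n(y')+\zeta_n(w_n(y,y'))\longrightarrow0\quad\text{in }L_2(\mathcal Y^2),\tag{B.6}$$
with $K_1,K_2$ evaluated at $(g(y),g(y'))$. Along a subsequence, $\xi_n$ converges weakly to some $\xi$. Since $\xi_n\perp\mathcal N(\bar g_n)$, we have $\xi\perp\mathcal N(g)$.

**Step 3: Average the unknown link.** By (B.6), $\zeta_n(w_n)$ is bounded in $L_2(\mathcal Y^2)$. By Lemma 4(ii), $\zeta_n$ is bounded in $L_2$ on each compact subset of $W$. Along a further subsequence, it converges weakly on each such set to a function $\zeta$.

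We also have $g(\mathcal Y)^{-1}\Omega=W$. Indeed, suppose that $u\in g(\mathcal Y)\subset\overline\Omega$ and $uw\in\Omega$. Then every $u_1\in\Omega$ close enough to $u$ has $u_1w\in\Omega$.

Let $\varphi\in C_c(R)$, and let $\psi$ be continuous on $\mathbb A^2$. Apply Lemma 4(i) to $\bar g_n$. With $u=(r,s)=\bar g_n(y)$,
$$\int\varphi(y')\,\psi(u,\bar g_n(y'))\,\zeta_n(w_n)\,dy'=\int\rho_n(uw)\,\psi(u,uw)\,s^2\,\zeta_n(w)\,dw .\tag{B.7}$$
The kernels on the right converge uniformly. For large $n$, they are supported in one compact subset of $W$, independent of $y$. Thus (B.7) converges boundedly for every $y$, and hence in $L_2(\mathcal Y)$, to the same expression with $(g,\rho,\zeta)$ in place of $(\bar g_n,\rho_n,\zeta_n)$.

**Step 4: Choose a nondegenerate weight.** We have $K_1=-s^{-1}(H_a,G)$, where $G=aH_a+bH_b$. By (A.2), the derivative of $\sqrt b\,H_a(0,b)$ vanishes at $b=1$. Hence $H_{ab}(e)=1/2$, and
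$$H_a(e)=-1,\qquad G(e)=0,\qquad G_a(e)=-1/2 .$$

Fix $u\in g(\mathcal Y)$ and a unit vector $\theta\in\mathbb R^2$. We claim that $\theta\cdot K_1(u,u')\ne0$ for some $u'\in\Omega$. If $\theta_1\neq0$, every $u'\in\Omega$ close to $u$ works. If $\theta_1=0$, note that the zero set of $G$ near $e$ is a curve. It cannot contain the part near $e$ of the open set $u^{-1}\Omega$, whose closure contains $e$. This proves the claim.

By compactness in $(u,\theta)$, there is a nonnegative $\chi\in C_c^\infty(\Omega)$ such that
$$\Sigma(u)=\int\chi(u')\,K_1(u,u')K_1(u,u')^\top du'$$
is positive definite on a neighborhood of $g(\mathcal Y)$. Choose a nonnegative $\varphi_0\in C_c(R)$ whose image density $\rho_0$ is positive on $\operatorname{supp}\chi$, and set $\varphi=\varphi_0\cdot(\chi/\rho_0)\circ g$. The image of $\varphi\,dy$ under $g$ is then $\chi\,du$.

**Step 5: Obtain strong convergence.** Multiply (B.6) by $\varphi(y')K_1(\bar g_n(y),\bar g_n(y'))$ and integrate in $y'$. Up to errors that vanish in $L_2(\mathcal Y)$, the three terms behave as follows.

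- The first is $\Sigma(g(y))\xi_n(y)$.
- The second is a fixed integral operator with continuous kernel applied to $\xi_n$. This operator is compact, so the term converges strongly.
- The third converges strongly by (B.7).

Therefore $\xi_n\to\xi$ strongly, and $\|\xi\|=1$. Moreover, $\xi=\Xi\circ g$, where
$$\begin{aligned}\Xi(u)=-\Sigma(u)^{-1}\Bigl[&\int\varphi(y')K_1(u,g(y'))\bigl(K_2(u,g(y'))\cdot\xi(y')\bigr)dy'\\&+\int\chi(uw)K_1(u,uw)\,s^2\zeta(w)\,dw\Bigr].\end{aligned}$$
Since $H\in C^2$ and $\chi$ is smooth, $\Xi$ is $C^1$ near $g(\mathcal Y)$.

Now test (B.6) against products of functions in $C_c(R)$, using (B.7) with $\psi=1$. The limit is $D\Xi+\zeta=0$ at $(g(y),g(y'))$ for almost every $(y,y')\in R^2$. By Lemma 4(i), this identity holds almost everywhere on $\Omega^2$. Lemma 3 gives $\xi\in\mathcal N(g)$, which contradicts $\xi\perp\mathcal N(g)$ and $\|\xi\|=1$.

This proves the distance bound. For any two models in $\mathcal C$, it gives $\|\tilde s-c_3s\|\le C\|\tilde p-p\|$ with $c_3=\langle\tilde s,s\rangle/\|s\|^2$. The quantities $s,\tilde s,c_3$ are bounded above and away from zero. Taking logarithms and centering completes (i).

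For (ii) and (iii), it suffices to prove each bound for large $n$ along the sequences of Step 1, with a constant independent of $n$. We drop the index and write $\Delta$ for the right side of the bound without its constant. By (i) and (B.5),
$$\|\tilde g-\gamma g\beta\|\le C\Delta .\tag{B.8}$$

**Step 6: Use symmetry.** Write $\beta=(\mu,\sigma)$, which tends to $(0,1)$. By (B.8), the Lipschitz continuity of $\tilde K$ and Lemma 4(ii), on a fixed small box centered at $e$,
$$\Bigl\|\tilde H\Bigl(\frac{a+\mu(b-1)}\sigma,b\Bigr)-H(a,b)\Bigr\|\le C\Delta .$$
Replace $a$ by $-a$, and use $H(-a,b)=1-H(a,b)$ for both links. This gives the same bound with $-\mu$ in place of $\mu$. Since $\tilde H_a\le-1/2$ near $e$, subtracting the two expressions yields $|\mu|\le C\Delta$.

Thus $\|\tilde r-c_0-c_1r\|\le C\Delta$, where $\gamma=(c_0,c_1)$ and $c_1>0$. Since $\|\tilde r-\int\tilde r\|$ is bounded away from zero on $\mathcal C$, (ii) follows.

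**Step 7: Use the anchors.** Absorb $\beta$ into the noise of the first model. This changes none of $p,q_k,Q$, nor the limit of the sequence. Define $t_k$ and $\eta_k$ as in B.5. By (B.8),
$$\|\tilde F(t_k+\eta_k/s)-F(t_k)\|\le C\Delta .$$
By Lemma 4(i), the law of $(t_k,s)(Y)$ dominates a fixed multiple of Lebesgue measure on a fixed rectangle $I_1\times I_2$. The triangle inequality gives
$$\int_{I_1\times I_2\times I_2}\bigl|\tilde F(t+\eta_k/s)-\tilde F(t+\eta_k/s')\bigr|^2\,dt\,ds\,ds'\le C\Delta^2 .$$
The shifts $\eta_k$ are bounded, and $\tilde F'$ is uniformly positive on bounded sets. The left side is therefore at least $c\eta_k^2$. Since $\tau_1\ne\tau_2$, we obtain $|\gamma-e|\le C\Delta$. Consequently,
$$\|\tilde g-g\|+\sum_k\|(\tilde F-F)\circ t_k\|\le C\Delta .\tag{B.9}$$

Let $I$ be a compact interval in the interior of the range of the limit of $t_k$. There are two fixed balls of equal radius in $\mathcal Y$ on which, for large $n$, $t_k$ lies below $I$ and above $I$ respectively. Join the balls by parallel segments. Along each segment, $t_k$ sweeps $I$ at uniformly bounded speed. Integrating over the segments gives
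$$\int_I|\tilde F-F|^2\le C\|(\tilde F-F)\circ t_k\|^2 .$$
For large $n$, a fixed finite collection of such intervals, with $k=1,2$, covers $F^{-1}(\Lambda)$. For $\kappa\in\Lambda$, the lower bound on $\tilde F'$ gives
$$|\tilde F^{-1}(\kappa)-F^{-1}(\kappa)|\le C\,|(\tilde F-F)(F^{-1}(\kappa))| .$$
Since $F'$ is bounded on $F^{-1}(\Lambda)$, we conclude that $\|\tilde F^{-1}-F^{-1}\|_{L_2(\Lambda)}\le C\Delta$. Together with (B.9), this proves (iii). ∎

### B.9 Proof of Theorem 4

**Step 1: Bound the entropy.** A $C^\alpha$ ball on a box in $\mathbb R^k$ has supremum-norm entropy at most $C\varepsilon^{-k/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The four functions in Assumption 3 have $d$, $d$, $d-m+2$ and $d-m+1$ arguments. Each of these numbers is at most $d$. By (2), $(p,q_1,q_2)$ depends on the four functions in a Lipschitz way in supremum norm. The size $N$ of the net therefore satisfies
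$$\log N\le C\varepsilon_n^{-d/\alpha}=Cn\varepsilon_n^2 .$$

**Step 2: Control the excess loss.** Fix a net element, and let $Z$ be its loss on one observation minus the loss of the truth. For either kind of observation, $\mathbb EZ$ is the mean squared error of the predicted probabilities, $|Z|\le2$ and $\mathbb EZ^2\le8\,\mathbb EZ$.

Let $\mathcal E$ and $\mathcal E_n$ be the population and empirical excess losses. By Bernstein's inequality and a union bound, with probability at least $1-4e^{-t}$, every net element satisfies
$$|\mathcal E_n-\mathcal E|\le\tfrac12\mathcal E+C(\log N+t)/n .$$
Some net element has $\mathcal E\le3\varepsilon_n^2$. The empirical minimizer thus has $\mathcal E\le C(\varepsilon_n^2+t/n)$.

**Step 3: Apply stability.** For each $x$, both the fitted and the true model belong to $\mathcal C$. Square the inequalities of Theorem 3 and integrate over $x$. By Assumption 1, the integrated right sides are at most $C\mathcal E$. This proves (i) and (ii).

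**Step 4: Prove the lower bound.** Let $n_+=n_{\rm pref}+n_{\rm anc}$. Choose an integer $j\ge8$ with $j\asymp n_+^{1/(2\alpha+d)}$, and put $h=1/j$. Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi(x,y)\,dy=0$ for all $x$. Let $\psi_1,\dots,\psi_{j^d}$ be its rescaled copies, of the same height, in the cubes of side $h$. For $\theta\in\{0,1\}^{j^d}$, use independent standard Gaussian noise, reward $r_0$, and
$$\log s_\theta=\log s_0+\delta'h^\alpha\sum_i\theta_i\psi_i .$$
For small fixed $\delta'$, all these families belong to $\mathcal F$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides the zero vector and $N_0\ge2^{j^d/8}$ further vectors with pairwise Hamming distances at least $j^d/8$. The bumps have zero mean in $y$, so the corresponding functions $v_\theta$ are separated by $c\delta'h^\alpha$. So are the functions $Q_\theta$, because $Q_\theta-Q_{\theta'}=(s_\theta-s_{\theta'})\Phi^{-1}(\kappa)$.

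In this subclass, all label probabilities are bounded away from zero and are Lipschitz in $\log s$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P_\theta\,\|\,P_0)\le Cn_+\delta'^2h^{2\alpha}\le\tfrac1{16}\log N_0$$
for small $\delta'$. Under this condition, Fano's inequality (Tsybakov, 2009, Theorem 2.5) shows that every estimator errs by at least half the separation, with probability bounded away from zero, under one of the hypotheses. Since $h^\alpha\asymp n_+^{-\alpha/(2\alpha+d)}$, the lower bound follows. ∎
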